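\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eF}{\overline{\mathbb{F}}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}

\title{A Short Proof of the Representation Theorem\\ for Floating-Point Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

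\begin{document}
\maketitle

\begin{abstract}
Park, Park, and Hwang proved that a floating-point transformer without positional encoding can represent every function on sequences of distinct tokens that commutes with swapping the first two positions.
We give a short, self-contained proof of this theorem for all formats, dimensions, and sequence lengths in its original statement.
The order of the tokens is read from a textbook fact: the rounded sum of $B$, $-B$, and a tiny number is non-zero exactly when the tiny number comes last.
The rest of the network consists of two lookup tables.
We also give short proofs of their two theorems on permutation-equivariant functions, with the same thresholds on the sequence length.
\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} exchange information between positions by summing over the sequence.
Over the reals, a sum does not depend on the order of its terms, so a transformer without positional encoding is permutation equivariant.

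This symmetry is essentially the only limit on what real transformers can approximate \citep{yun}.
One route to such a result is to apply a token-wise map, sum over the sequence, and apply a second token-wise map.
This layout goes back to Deep Sets \citep{zaheer}, and \citet{alberti} implement it with attention.

On a computer, every operation is rounded, and even token-wise maps need care because of underflow and overflow.
Exact representation by fully-connected floating-point networks was established by \citet{park24} and \citet{hwang25}, and extended to arbitrary summation orders by \citet{park26b}.
For transformers, rounding also breaks the symmetry.
\citet{source} showed that, on sequences of distinct tokens, the only constraint that remains is equivariance under the swap of the first two positions.
They also showed that all permutation-equivariant functions are representable on short sequences, but not on long ones.
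Later, \citet{nowak} studied left-to-right rounding in causally masked transformers.
Their constructions take arbitrary token-wise maps as an assumption and concern a different model.
We know of no proof of the theorem on distinct tokens other than the original one.

\subsection{Contributions}

We give a simpler proof of the main theorem of \citet{source}, stated below as Theorem~\ref{thm:main}.
The original proof rests on ten lemmas, one of which is justified by reference to \citet{hwang25}.
Ours has three short lemmas and imports no result about neural networks.
Three changes account for the difference.
\begin{itemize}
\item We detect order by absorption and cancellation. This needs only a rough estimate of the attention weight, and one test works for every precision.
\item We test equality of floating-point vectors with three explicit layers, the last of which is a NOR gate. This replaces the representation theorem for fully-connected networks.
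\item We test only consecutive triples of tokens, so the order follows from one chain of inequalities.
\end{itemize}
We then prove the other two main results of that paper (Theorems~\ref{thm:long} and~\ref{thm:short}) in the same framework.

All three theorems are due to \citet{source}.
From their proofs we keep the use of uniform attention between two token-wise maps, the idea of testing triples, counting with the summand $1+2^{-p}$, and the use of saturating sums.
Building tables from indicators is standard, and is done in floating point by \citet{park24} and \citet{hwang25}.
Our three-term sum is the usual example of non-associativity \citep{goldberg}, and \citet{xie} use a large cancelling pair to discover the summation order of numerical libraries.

\subsection{Organization}

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:results} states the theorems.
Section~\ref{sec:discussion} compares the two proofs.
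The entire proof of Theorem~\ref{thm:main} is in Section~\ref{sec:pfmain}.
The rest of Section~\ref{sec:proofs} and the appendix concern only the other two theorems.

\section{Preliminaries}\label{sec:prelim}

The model is that of \citet{source}.

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, and let $Z^{(i)}$ be the $i$-th column of a matrix $Z$.
Inputs are written $X=[\bfx_1,\dots,\bfx_n]$ and $Y=[\bfy_1,\dots,\bfy_n]$, and their columns are called \emph{tokens}.
A permutation $\pi$ of $[n]$ acts by $\pi X=[\bfx_{\pi(1)},\dots,\bfx_{\pi(n)}]$.
A function $f$ is \emph{$\pi$-equivariant} if $f(\pi X)=\pi f(X)$ throughout its domain, and \emph{permutation equivariant} if this holds for every $\pi$.
The transposition of $1$ and $2$ is denoted by $\tau$.

\subsection{Floating-point arithmetic}

Fix integers $p,q$, and put $\emax=2^{q-1}-1$ and $\emin=1-\emax$.
The set $\F$ of \emph{floats} consists of the binary numbers $\pm(1.m_1\cdots m_p)\,2^e$ with $\emin\le e\le\emax$, together with $\pm(0.m_1\cdots m_p)\,2^{\emin}$.
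Let $\eF=\F\cup\{\pm\infty,\mathrm{NaN}\}$, and let $x^+$ be the successor of a float $x$.

The operations $\oplus,\ominus,\otimes,\oslash$ round the exact result to the nearest float.
A tie goes to the float with $m_p=0$, and overflow gives $\pm\infty$.
Non-finite operands follow the usual rules \citep{ieee}.
Every sum $\bigoplus$, including those inside a matrix product, is evaluated from left to right.
We make the same assumption on the format as \citet{source}.

\begin{condition}
$2\le p\le 2^{q-1}-3$.
\end{condition}

Let $M=2^{\emax}$, and let $\omega=2^{\emin-p}$ be the least positive float. The condition gives
\begin{equation}\label{eq:range}
M\ge2^{p+2},\qquad \emin\le-p-1,\qquad 2\omega<2^{-p-1},\qquad M\omega=2^{1-p}\ge 1/M\in\F.
\end{equation}
We use the following immediate consequences of the definitions.
\begin{itemize}
\item[(F1)] Rounding is monotone, commutes with negation, and fixes floats.
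\item[(F2)] Every float is an integer multiple of $\omega$. Both $k$ and $k\omega$ are floats for integers $|k|\le2^{p+1}$.
\item[(F3)] For $\emin\le e\le\emax$, the floats in $[2^e,2^{e+1})$ are the multiples of $2^{e-p}$ in that interval. By the tie rule, $2^{p+1}\oplus1=2^{p+1}$ and $2^{p+2}\oplus2=2^{p+2}$.
\end{itemize}

\subsection{Floating-point transformer}

Let $\rho(x)=\max\{x,0\}$, with $\rho(-\infty)=0$.
The softmax of a vector with largest entry $x_*$ is
\[
\sigma(\bfx)_i=E(x_i-x_*)\oslash\Big(\bigoplus_{j=1}^nE(x_j-x_*)\Big),
\]
where $E$ is the correctly rounded exponential, and $x_*=\mathrm{NaN}$ if some entry is $\mathrm{NaN}$.
Attention layers and feed-forward layers act on a $d\times n$ hidden state $Z$ by
\begin{align*}
Z&\mapsto Z\oplus\Big(\bigoplus_{i=1}^hW_i^O\otimes\big((W_i^V\otimes Z)\otimes\sigma((W_i^K\otimes Z)^\top\otimes(W_i^Q\otimes Z))\big)\Big),\\
Z&\mapsto Z\oplus\big(W_2\otimes\rho(W_1\otimes Z\oplus\bfb_1)\oplus\bfb_2\big).
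\end{align*}
Here $\rho$ acts on each entry, $\sigma$ acts on each column, and biases are added to each column.
A \emph{block} is an attention layer followed by a feed-forward layer.
A \emph{floating-point transformer} is a map
\[
f(X)=W_{\mathrm{out}}\otimes g(W_{\mathrm{in}}\otimes X\oplus\bfb_{\mathrm{in}})\oplus\bfb_{\mathrm{out}},
\]
where $g$ is a composition of blocks of equal dimensions and all parameters lie in $\F$.
We write $\mcT=\F^{\din}$ for the finite set of tokens, so that the inputs form the set $\mcT^n=\F^{\din\times n}$.

\section{Main results}\label{sec:results}

\subsection{Floating-point transformers recover the order of distinct tokens}

\begin{theorem}[{\citealp[Theorem 1]{source}}]\label{thm:main}
Let $\din,\dout\ge1$ and $n\ge2$, and let $\Delta_n\subset\mcT^n$ be the set of inputs with pairwise distinct columns.
Every $\tau$-equivariant $f^*:\Delta_n\to\F^{\dout\times n}$ is the restriction of a floating-point transformer $f:\mcT^n\to\F^{\dout\times n}$.
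\end{theorem}

The idea is as follows. If $B$ is a float close to $1$, then
\[
(B\ominus B)\oplus\omega=\omega,\qquad\text{while}\qquad (B\oplus\omega)\ominus B=0.
\]
An attention layer that assigns $B,-B,\omega$ to three tokens therefore learns whether the third comes after the other two.
These answers determine the input up to $\tau$, and a table then supplies the output.
The resulting transformer has six blocks and one head, and its output is finite on all of $\mcT^n$.

\subsection{Permutation-equivariant functions}

When tokens may repeat, the answer depends on the sequence length.

\begin{definition}
Let $1\le\alpha<\beta\le n$. Matrices $X,Y$ with $n$ columns are \emph{$(\alpha,\beta)$-similar} if, for some vectors $\bfz_1,\bfz_2$, the matrix $X$ begins with $\alpha$ copies of $\bfz_1$ followed by $\beta-\alpha$ copies of $\bfz_2$, and $Y$ is obtained from $X$ by changing column $\alpha$ to $\bfz_2$.
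\end{definition}

\begin{theorem}[{\citealp[Theorem 2]{source}}]\label{thm:long}
Suppose $\alpha\ge3\cdot2^p$, $\beta-\alpha\ge6\cdot2^p$, and $n\ge\beta$.
Every floating-point transformer sends $(\alpha,\beta)$-similar inputs to $(\alpha,\beta)$-similar outputs.
\end{theorem}

\begin{theorem}[{\citealp[Theorem 3]{source}}]\label{thm:short}
Suppose $n\le6\cdot2^p-2$.
Every permutation-equivariant $f^*:\mcT^n\to\F^{\dout\times n}$ is a floating-point transformer.
\end{theorem}

Both reduce to the question of how far one can count by repeatedly adding a fixed float.

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with the original proof}

Lemma numbers in this subsection refer to the January 2026 arXiv version of \citet{source}.

The original order test compares two sums whose values are adjacent floats.
Its summands must take prescribed values after multiplication by the rounded attention weight.
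This requires solving equations in floating-point multiplication, and the case $p=2$ needs a different test (their Lemmas 9, 17, 22, and 23).
In our test, $B$ cancels against $-B$ whatever its exact value, so none of this arises.
The reconstruction of a permutation from all of its triples (their Lemma 8) is also unnecessary.

For token-wise maps, the original proof first encodes the input injectively in a smaller range, which involves cases on the last two bits of small floats.
It then invokes an indicator construction from earlier work, and simulates the resulting network by residual layers that erase their workspace (their Lemmas 10 and 18--20).
We split numbers by sign, after which differences cannot overflow, and we never erase a coordinate.
We do allow an argument of $\rho$ to overflow to $-\infty$.
The model sends this value to $0$, so all hidden states remain finite.

\subsection{Size of the construction}

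Theorem~\ref{thm:main} does not restrict the size of the network, and for brevity our proof computes more sums than it uses.
Keeping only the at most $|\mcT|^3$ sums used in Lemma~\ref{lem:order} gives width $O(n|\Delta_n|+|\F||\mcT|^3)$.
A large network cannot be avoided: there are $|\F|^{\dout n|\Delta_n|/2}$ possible targets, so an architecture that represents them all has at least $\dout n|\Delta_n|/2$ parameters.
\citet{source} also comment on width and sketch a deep, narrow variant.
Those remarks are not part of the theorem, and we do not revisit them.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We let $W_{\mathrm{in}}$ pad each token with sufficiently many zeros.
A layer \emph{appends} values if it writes them to unused coordinates and leaves all other coordinates alone.
Its residual additions are then $0\oplus y$ or $x\oplus0$, and hence exact.
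Unspecified weights and biases are zero.
They have no effect, because all hidden states and all outputs of $\rho$ below are finite.
In particular, we may pad layers to equal dimensions, and an attention layer with zero weights is the identity.

\begin{lemma}\label{lem:onehot}
Let $\mcU\subset\F^k$. If a column holds $\bfw\in\F^k$ in $k$ designated coordinates, then three feed-forward layers, independent of $\bfw$, can append the indicator of $\bfw=\bfz$ for every $\bfz\in\mcU$.
\end{lemma}

\begin{proof}
The first layer appends $\bfw'=(\rho(\bfw),\rho(-\bfw))$. This vector is non-negative and determines $\bfw$. Define $\bfz'$ in the same way.

The second layer appends, for each $j\in[2k]$ and each float $c\ge0$,
\[
t_{j,c}=\rho(w'_j\ominus c)\oplus\rho(c\ominus w'_j).
\]
A difference of non-negative floats cannot overflow.
By (F1) and (F2), $t_{j,c}=0$ if $w'_j=c$, and $t_{j,c}\ge\omega$ otherwise.

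The third layer appends, for each $\bfz\in\mcU$,
\[
M\otimes\rho\Big(\Big(\bigoplus_{j=1}^{2k}(-M)\otimes t_{j,z'_j}\Big)\oplus\frac1M\Big).
\]
If $\bfw=\bfz$, the inner sum is $0$ and the result is $1$.
Otherwise, all its terms lie in $[-\infty,0]$, and one is at most $-M\omega\le-1/M$ by \eqref{eq:range}.
The argument of $\rho$ then lies in $[-\infty,0]$, and the result is $0$.
\end{proof}

At most one of these indicators is non-zero. Multiplying them by a matrix therefore selects a column of that matrix without rounding, or gives zero if $\bfw\notin\mcU$.

Next consider a head with $W^K=W^Q=0$. By (F2) and (F3), all its attention weights equal
\[
\mu=1\oslash N,\qquad\text{where}\quad N=\bigoplus_{j=1}^n1=\min\{n,2^{p+1}\}.
\]
Let $\mcA=\{c\otimes\mu:c\in\F\}\cap[-2,2]$, and call any function $u:\mcT\to\mcA$ a \emph{probe}. Put
\begin{equation}\label{eq:sum}
S_u(X)=\bigoplus_{j=1}^nu(\bfx_j),
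\end{equation}
and let $S(X)$ be the vector of these sums over the finitely many probes.
Since $2^{p+2}\oplus2=2^{p+2}$, (F1) keeps every partial sum in $[-2^{p+2},2^{p+2}]$. Thus $S(X)$ is finite for every $X\in\mcT^n$.

\begin{lemma}\label{lem:table}
Let $\mcD\subset\mcT^n$ and $f^*:\mcD\to\F^{\dout\times n}$.
Suppose that $f^*(X)^{(i)}=f^*(Y)^{(j)}$ whenever $X,Y\in\mcD$, $S(X)=S(Y)$, and $\bfx_i=\bfy_j$.
Then $f^*$ is the restriction of a floating-point transformer $f:\mcT^n\to\F^{\dout\times n}$ with six blocks and one head.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:onehot} with $\mcU=\mcT$ to each token.
Follow it by an attention layer with $W^K=W^Q=0$, in which $W^V$ has one row for each probe $u$.
In that row, give the indicator of $\bfz$ a weight $c_{u,\bfz}\in\F$ with $c_{u,\bfz}\otimes\mu=u(\bfz)$.
At every position, the head computes $\bigoplus_j(c_{u,\bfx_j}\otimes\mu)=S_u(X)$, and $W^O$ appends these values.

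Column $i$ now holds the pair $(\bfx_i,S(X))$.
Apply Lemma~\ref{lem:onehot} again, with $\mcU=\{(\bfx_i,S(X)):X\in\mcD,\ i\in[n]\}$.
Let the column of $W_{\mathrm{out}}$ that multiplies the indicator of $(\bfx_i,S(X))$ be $f^*(X)^{(i)}$.
This is well defined by the hypothesis, and it gives $f=f^*$ on $\mcD$.
On any input, each output column is zero or a column of $W_{\mathrm{out}}$, and hence finite.
We have used six feed-forward layers and the attention layer of the fourth block.
\end{proof}

\begin{lemma}\label{lem:order}
If $X,Y\in\Delta_n$ and $S(X)=S(Y)$, then $Y=X$ or $Y=\tau X$.
\end{lemma}

\begin{proof}
Since $1/N\ge2^{\emin}$, rounding $1/N$ has relative error at most $2^{-p-1}$. Hence $3/4\le N\mu\le5/4$, and (F1) and (F2) give
\begin{equation}\label{eq:summands}
B:=N\otimes\mu\in[3/4,5/4],\qquad (N\omega)\otimes\mu=\omega.
\end{equation}
Thus $0,\omega,\pm B\in\mcA$.
The floats adjacent to $B$ are at distance at least $2^{-p-1}>2\omega$ from it, so $\pm B\oplus\omega=\pm B$.
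Consequently, adding $B,-B,\omega$ in some order, with any number of zeros inserted, gives $\omega$ if $\omega$ is the last of the three, and $0$ otherwise.

The probe that is $\omega$ at one token and $0$ elsewhere tells whether that token occurs.
So each $\bfx_k$ occurs in $Y$, say at position $j_k$.
For $k\ge3$, let $u$ send $\bfx_{k-2},\bfx_{k-1},\bfx_k$ to $B,-B,\omega$, and all other tokens to $0$.
Then $S_u(Y)=S_u(X)=\omega$, so $j_k$ exceeds both $j_{k-2}$ and $j_{k-1}$. Therefore
\[
\max\{j_1,j_2\}<j_3<\dots<j_n.
\]
As $j_1,\dots,j_n$ is a permutation of $[n]$, this forces $j_k=k$ for all $k\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypothesis of Lemma~\ref{lem:table} for $\mcD=\Delta_n$.
Suppose $S(X)=S(Y)$ and $\bfx_i=\bfy_j$.
By Lemma~\ref{lem:order}, $Y=\pi X$ with $\pi\in\{\mathrm{id},\tau\}$, and $\pi(j)=i$ because the tokens are distinct.
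Equivariance gives $f^*(Y)^{(j)}=f^*(X)^{(\pi(j))}=f^*(X)^{(i)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

Lemma~\ref{lem:table} and \eqref{eq:summands} hold for every $n\ge1$. We also need the following fact, proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
The sums $\bigoplus_{j=1}^k1^+$ are strictly increasing for $0\le k\le3\cdot2^p-1$.
\end{lemma}

We first choose a positive $t\in\mcA$ and an integer $L\ge n/2$ such that the non-decreasing sums $s_k=\bigoplus_{j=1}^kt$ satisfy $s_0<\dots<s_L$.
If $n\le2^{p+1}$, take $t=\omega$ and $L=n$, using \eqref{eq:summands} and (F2).
Otherwise $\mu=2^{-p-1}$, and we take $t=(2^{p+1}\cdot1^+)\otimes\mu=1^+$ and $L=3\cdot2^p-1$, using Lemma~\ref{lem:count}.

Suppose that $S(X)=S(Y)$, and that some token $\bfz$ occurs $k$ times in one input and $k'>k$ times in the other.
The probe equal to $t$ at $\bfz$ and $0$ elsewhere gives $s_k=s_{k'}$, so $k\ge L$.
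The probe equal to $0$ at $\bfz$ and $t$ elsewhere gives $s_{n-k'}=s_{n-k}$, so $n-k'\ge L$.
Then $n>2L$, a contradiction.

Hence $Y=\pi X$ for some $\pi$. If $\bfx_i=\bfy_j$, we can choose $\pi$ with $\pi(j)=i$, and equivariance gives $f^*(Y)^{(j)}=f^*(X)^{(i)}$.
Lemma~\ref{lem:table} with $\mcD=\mcT^n$ now applies.\qed

\subsection{Proof of Theorem~\ref{thm:long}}

Here we define $S_u$ by \eqref{eq:sum} for every $u:\mcT\to\eF$, and equality means equality of elements of $\eF$.
The next lemma is a partial converse of Lemma~\ref{lem:table}.
\citet{nowak} describe masked attention in a similar way, with one accumulator for each query.

\begin{lemma}\label{lem:converse}
Suppose $S_u(X)=S_u(Y)$ for all $u:\mcT\to\eF$.
For every floating-point transformer $f$, there is a function $\phi$ on tokens such that $f(X)^{(i)}=\phi(\bfx_i)$ and $f(Y)^{(i)}=\phi(\bfy_i)$ for all $i$.
\end{lemma}

\begin{proof}
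Taking $u$ to be an indicator shows that the same tokens occur in $X$ and $Y$.
We show by induction over the layers that one function of the input token gives the columns of both hidden states.
Column-wise operations preserve this property, so consider an attention head, queried from a position whose input token is $\bfz$.
The score and value of position $j$ are functions of the input token at $j$, and these functions are the same for $X$ and $Y$.
The maximal scores therefore agree.
The softmax denominators are then $S_u(X)$ and $S_u(Y)$ for a common $u$, so they agree too.
Each output coordinate is in turn $S_{u'}(X)$ or $S_{u'}(Y)$ for a common $u'$, and thus depends only on $\bfz$.
\end{proof}

Since $\oplus$ is commutative, the lemma applies to $Y=\tau X$. This recovers the observation of \citet{source} that $\tau$-equivariance is necessary in Theorem~\ref{thm:main}.
For Theorem~\ref{thm:long} we use the following bound, proved in Appendix~\ref{app:saturate}.

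\begin{lemma}\label{lem:saturate}
Let $s_0,x\in\eF$ and $s_{k+1}=s_k\oplus x$.
The sequence is constant from $k=6\cdot2^p$ on. If $s_0=0$, it is constant from $k=3\cdot2^p-1$ on.
\end{lemma}

Let $X,Y$ be $(\alpha,\beta)$-similar, and fix $u:\mcT\to\eF$.
Both inputs begin with at least $3\cdot2^p-1$ copies of $\bfz_1$, so the two partial sums agree at the ends of these runs.
Both continue with at least $6\cdot2^p$ copies of $\bfz_2$, so the partial sums agree at position $\beta$.
The remaining terms are identical, and hence $S_u(X)=S_u(Y)$.
By Lemma~\ref{lem:converse}, the outputs arise by applying one function to every column of $X$ and $Y$, which preserves $(\alpha,\beta)$-similarity.\qed

\section{Conclusion}

A floating-point transformer can compute any function of the current token and of the rounded sums $S(X)$.
On distinct tokens, sums of $B$, $-B$, and $\omega$ already determine the input up to its first two positions, and this proves the representation theorem of \citet{source}.
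With repeated tokens, the same sums count multiplicities until they saturate, which accounts for their other two main theorems.

\appendix
\section{Proofs of the lemmas on repeated addition}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $s_k=\bigoplus_{j=1}^k1^+$, where $1^+=1+2^{-p}$.
For an integer $1\le m<2^{p+1}$, we have $m\oplus1^+=m+1$.
Indeed, $2^{-p}$ is at most half the gap above $m+1$, with equality only when $m+1$ is $2$ or $3$, and these floats have last bit $0$.
For an even $m\in[2^{p+1},2^{p+2})$, we have $m\oplus1^+=m+2$.

Starting from $s_1\le2$, monotonicity now gives $s_{2^{p+1}-1}\le2^{p+1}$, and then $s_{3\cdot2^p-2}\le2^{p+2}-2$.
The gap above a float in $[0,2^{p+2})$ is at most $2$, so adding $1^+$ strictly increases it.
Hence $s_k<s_{k+1}$ for all $k\le3\cdot2^p-2$.\qed

\subsection{Proof of Lemma~\ref{lem:saturate}}\label{app:saturate}

If $x=0$, or if $x$ or $s_0$ is not finite, the sequence is constant from $k=1$ on.
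Otherwise, by symmetry, assume $x>0$.
We may work with unbounded exponents.
To see this, note that sums of magnitude below $2^{\emin}$ are exact by (F2).
The true sequence therefore follows the one with unbounded exponents until the latter exceeds $\max\F$, and equals $\infty$ from then on.
After scaling by a power of two, we may further assume $1<x\le2$.

Put $T=2^{p+2}$, $K=3\cdot2^p$, and $h(s)=s\oplus x$.
The map $h$ is monotone and fixes $T$, so an orbit that starts at or below $T$ never exceeds $T$.
Each of $[-T,0)$ and $(0,T]$ contains exactly $K$ floats that are integers.
Let $m\in[-T,T)$ be an integer float, and let $m'$ be the next one.
Either $m'=m+1$ or $m'=m^+=m+2$, and in both cases $x>1$ gives
\begin{equation}\label{eq:step}
h(m)\ge m'.
\end{equation}

From $0$ we gain one extra step: $h^k(0)\ge k^+$ for $1\le k\le2^p$.
This holds for $k=1$.
For the induction step, $k^++x$ exceeds $k+1$ by more than the gap above $k$, and this gap is at least half the gap above $k+1$.
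Thus $h^{2^p}(0)\ge2^p+1$, and \eqref{eq:step} gives $h^{K-1}(0)=T$.
This proves the claim for $s_0=0$.

By \eqref{eq:step} we also have $h^K(-T)\ge0$, so every $s_0\in[-T,T]$ reaches $T$ within $2K-1$ steps.
Finally, if $|s_0|>T$, the gap above $s_0$ is at least $4\ge2x$.
So $s_0$ is fixed, unless a tie moves it to a float $s_1=s_0^+$ with last bit $0$.
In that case either $s_1=-T$, or $|s_1|>T$ and $s_1$ is fixed.
In every case $2K$ steps suffice.\qed

\end{document}
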